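# Moment-based inequality measures and the limits of equitable consistency

Claude

*Autonomous unpublished manuscript*

**Abstract** Mean-equity location models add an inequality measure to the mean distance. The standard deviation is computed from only two sums over the clients, but for $m$ equally weighted clients it is equitably consistent only with trade-off coefficients up to $1/\sqrt{m-1}$. We determine how far this limit can be moved by using more sums. We consider translation invariant, positively homogeneous measures that are arbitrary functions of $k\ge2$ sums of smooth functions of the individual outcomes. Up to an absolute constant factor, we find the largest value that a consistent measure of this kind can take at each outcome vector. We also construct one convex, strongly consistent function of the first $k$ moments that reaches this order at all vectors. The largest multiple of the mean absolute difference that such measures can dominate has order $\min\{1,\sqrt{k^3/m}\}$. Hence order $m^{1/3}$ sums are necessary and sufficient to keep this multiple bounded away from zero. For measures that treat upward and downward deviations alike, the corresponding orders are $\min\{1,k/\sqrt m\}$ and $m^{1/2}$.

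**Keywords** Location · Equity · Inequality measures · Moments · Lower bounds · Chebyshev polynomials

## 1 Introduction

A location pattern is often evaluated by its mean distance plus a penalty for inequality. If the penalty is too strong, the criterion may prefer a pattern that is worse for every client. Ogryczak (2009) gave general conditions under which such a criterion agrees with equitable dominance, and he listed admissible trade-off coefficients for the usual measures. Parallel conditions are known in risk theory (Rockafellar et al. 2006). The mean absolute difference and the upper semideviations admit coefficient 1 for any number $m$ of clients. The standard deviation admits only $1/\sqrt{m-1}$, so its consistent use gives almost no weight to equity in a large population.

The standard deviation has an advantage of its own. It is determined by two sums over the clients, so a district can be represented by two numbers and districts can be merged by addition. This underlies fast algorithms for variance location on trees (Maimon 1986). It is therefore natural to ask how much can be gained by recording skewness, kurtosis or other additive statistics as well.

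Several qualitative obstacles are known. Orderings based on the mean and variance can violate monotonicity (Borch 1969), and preferences over finitely many moments do not reproduce expected utility (Brockett and Kahane 1992). Inequality indices that can be aggregated from the sizes, means and indices of subgroups form narrow families (Shorrocks 1984; Bosmans and Cowell 2010). On the quantitative side, an exact continuous representation of the maximum needs $m$ sums (Wagstaff et al. 2019). Anari et al. (2018) gave nearly matching bounds for estimating the largest of $m$ nonnegative numbers from $k$ moments. Their estimates are not required to be monotone, convex or compatible with translations.

The closest positive result known to us comes from hyperbolic polynomials (Gårding 1959; Renegar 2006). For $2\le k\le m$, the largest root of the $(m-k)$-th derivative of $\prod_i(t-y_i)$ is a convex, symmetric and monotone function of the outcomes $y_i$ that depends only on $k$ moments. For $k=2$ it equals $\mu+\sigma/\sqrt{m-1}$, where $\mu$ is the mean and $\sigma$ the standard deviation. However, the squared deviations of the roots from $\mu$ add up to $k(k-1)\sigma^2/(m-1)$. The penalty in this criterion therefore never exceeds $k\sigma/\sqrt{m-1}$.

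We show that on a vector with two equally frequent outcomes the best penalty has order $\min\{1,k^{3/2}/\sqrt m\}\,\sigma$. The upper bound covers every consistent, translation invariant and positively homogeneous measure computed from $k$ smooth sums, whether convex or not. The matching construction is convex and uses ordinary moments. More generally, the bound and the construction agree up to a constant factor at every outcome vector.

Bounding a polynomial through its values at a few points is the idea of the polynomial method (Nisan and Szegedy 1994). A cube root also arises in the analysis of conjugate gradients, where a few outlying eigenvalues are removed before Chebyshev approximation is applied (Spielman and Woo 2009). The additional difficulty here is that the criterion must be exactly monotone and convex on the whole outcome space.

Section 2 defines the measures and the two functions that describe their limits. Section 3 proves the upper bounds. Section 4 constructs measures attaining them and derives the best trade-off coefficients.

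## 2 Inequality measures and summary statistics

Let $I=\{1,\dots,m\}$, $m\ge2$, be the set of clients. A location pattern generates a vector $\mathbf y\in\mathbb R^m$ of outcomes to be minimized. An integer demand weight is treated as a repetition of the client, so $m$ is then the total demand. We write $\mu(\mathbf y)$ for the mean, $\mathbf e$ for the vector of ones and $\mathbf e_i$ for the unit vectors. A vector is *unequal* if it is not a multiple of $\mathbf e$. The letters $c,C$ denote positive absolute constants, which may change from line to line, and $\asymp$ denotes equality up to such factors.

Let $\bar\theta_l(\mathbf y)$ be the sum of the $l$ largest outcomes. *Equitable dominance* $\mathbf y'\preceq_e\mathbf y''$ means that $\bar\theta_l(\mathbf y')\le\bar\theta_l(\mathbf y'')$ for all $l$. We write $\mathbf y'\prec_e\mathbf y''$ if, in addition, one of these inequalities is strict. Decreasing an outcome, or making a small transfer from a larger outcome to a smaller one, gives a dominating vector.

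Throughout, an *inequality measure* is a permutation invariant function $\varrho:\mathbb R^m\to[0,\infty)$ such that
$$\varrho(a\mathbf y+b\mathbf e)=a\varrho(\mathbf y)\qquad\text{for }a\ge0,\ b\in\mathbb R. \tag{1}$$
Its underachievement function is $M_\varrho=\mu+\varrho$. The measure is *consistent* if $\mathbf y'\preceq_e\mathbf y''$ implies $M_\varrho(\mathbf y')\le M_\varrho(\mathbf y'')$. It is *strongly consistent* if, moreover, strict dominance implies strict inequality. These are the mean-complementary notions of Ogryczak (2009), with any trade-off coefficient absorbed into $\varrho$. We call $\varrho$ *two-sided* if $\varrho(-\mathbf y)=\varrho(\mathbf y)$ for all $\mathbf y$.

Our benchmarks are the mean absolute difference and the mean, standard and maximum upper semideviations:
$$D(\mathbf y)=\frac1{2m^2}\sum_{i,j}|y_i-y_j|,\qquad \bar\delta(\mathbf y)=\frac1m\sum_i(y_i-\mu(\mathbf y))_+,$$
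$$\bar\sigma(\mathbf y)=\Big(\frac1m\sum_i(y_i-\mu(\mathbf y))_+^2\Big)^{1/2},\qquad \Delta(\mathbf y)=\max_iy_i-\mu(\mathbf y).$$
They satisfy $\bar\delta\le D\le2\bar\delta$ and $\bar\delta\le\bar\sigma\le\sigma$. The measures $D$, $\bar\delta$ and $\sigma$ are two-sided.

For a consistent measure, $M_\varrho$ is monotone and $M_\varrho(\mathbf y+b\mathbf e)=M_\varrho(\mathbf y)+b$. Hence $\varrho$ is Lipschitz continuous and $\varrho\le\Delta$. In the opposite direction we use the following result.

**Theorem 1** (Ogryczak 2009, Theorem 6) *Let $\varrho$ be a convex inequality measure with $0<\varrho(\mathbf y)<\Delta(\mathbf y)$ for every unequal $\mathbf y$. Suppose that $\varrho(\lambda\mathbf y'+(1-\lambda)\mathbf y'')<\varrho(\mathbf y')$ whenever $0<\lambda<1$ and $\mathbf y''\ne\mathbf y'$ is a rearrangement of $\mathbf y'$. Then $\varrho$ is strongly consistent.*

**Definition 1** *An inequality measure is a $k$-sum measure if there are a nonempty open interval $B$, infinitely differentiable functions $\phi_1,\dots,\phi_k:B\to\mathbb R$ and a function $F$ such that*
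$$\varrho(\mathbf y)=F\Big(\sum_i\phi_1(y_i),\dots,\sum_i\phi_k(y_i)\Big)\qquad\text{for all }\mathbf y\in B^m.$$
*It is a $k$-moment measure if this holds with $B=\mathbb R$ and $\phi_j(t)=t^j$.*

No regularity is required of $F$, and all the functions may depend on $m$. Since $B$ may be arbitrarily short, piecewise smooth statistics are covered. With demand weights, the sums can be evaluated without splitting the clients.

**Example 1** Let $m$ be even. Location P1 serves half of the clients at distance 0 and the others at distance 2. Location P2 serves everybody at distance $1+\varepsilon$. The criterion $\mu+D$ selects P2 whenever $\varepsilon<1/2$. The criterion $\mu+\sigma/\sqrt{m-1}$ selects P1 as soon as $\varepsilon>1/\sqrt{m-1}$. We shall find the order of the largest $\varepsilon$ for which a consistent $k$-sum measure can select P2.

The answer for general vectors involves two convex functions of a real variable:
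$$\omega(t)=\frac{|t|^2}{1+|t|},\qquad \gamma(t)=\begin{cases}\omega(t),&t\le0,\\ t^2e^{\sqrt t},&t\ge0.\end{cases}$$
Clearly $\omega\le\gamma$. The following elementary inequalities hold also for complex arguments:
$$|a|\le1+\omega(a),\qquad |a|\le\sqrt{\omega(a)}+\omega(a), \tag{2}$$
$$\omega(ab)\le\max\{|a|,|a|^2\}\,\omega(b),\qquad \omega(a+b)\le2\omega(a)+2\omega(b). \tag{3}$$
In the manner of Orlicz norms, define
$$H_k(\mathbf y)=\frac{k^3}{m}\inf\Big\{s>0:\ \sum_i\gamma\Big(\frac{y_i-t}{s}\Big)\le k^3\text{ for some }t\in\mathbb R\Big\}, \tag{4}$$
$$H_k^\circ(\mathbf y)=\frac{k^2}{m}\inf\Big\{s>0:\ \sum_i\omega\Big(\frac{y_i-t}{s}\Big)\le k^2\text{ for some }t\in\mathbb R\Big\}. \tag{5}$$
We will prove that, up to constant factors, $H_k$ is the upper envelope of all consistent $k$-sum measures and $H_k^\circ$ is the upper envelope of the two-sided ones.

## 3 Limits of equitable consistency

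Besides consistency we consider the condition
$$|\varrho(\mathbf y')-\varrho(\mathbf y'')|\le\frac1m\sum_i|y_i'-y_i''|\qquad\text{for all }\mathbf y',\mathbf y''. \tag{6}$$
Every consistent two-sided measure satisfies (6). Indeed, for $\varepsilon>0$ monotonicity gives $\varrho(\mathbf y+\varepsilon\mathbf e_i)\ge\varrho(\mathbf y)-\varepsilon/m$. The same inequality at $-\mathbf y-\varepsilon\mathbf e_i$ gives $\varrho(\mathbf y)\ge\varrho(\mathbf y+\varepsilon\mathbf e_i)-\varepsilon/m$. Every convex measure $\varrho\le D$ also satisfies (6), because it is subadditive and $D(\mathbf y)\le\frac1m\sum_i|y_i|$.

We first show that, whichever statistics are chosen, the marginal weights of the clients are values of a polynomial of degree less than $k$.

**Theorem 2** *Let $\varrho$ be a Lipschitz continuous $k$-sum measure. Suppose that every point of the segment $[\mathbf y^0,\mathbf y^1]$ has at least $k$ distinct coordinates. Then there are a point $\mathbf y$ of the segment and a polynomial $q$ of degree less than $k$ such that*
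$$\varrho(\mathbf y^1)-\varrho(\mathbf y^0)=\frac1m\sum_iq(y_i)(y_i^1-y_i^0), \tag{7}$$
*and the following hold.*

(i) *If $\varrho$ is consistent, then $w=1+q$ satisfies $w(y_i)\ge0$, $\sum_iw(y_i)=m$, and $w(y_i)\le w(y_j)$ whenever $y_i\le y_j$.*

(ii) *If $\varrho$ satisfies (6), then $|q(y_i)|\le1$ for all $i$.*

*Proof* The hypothesis implies $m\ge k$. First let $\mathbf y$ be any point with pairwise distinct coordinates at which $\varrho$ is differentiable. We claim that $\nabla\varrho(\mathbf y)=(q(y_i)/m)_{i\in I}$ for a polynomial $q$ of degree less than $k$.

Put $\phi=(\phi_1,\dots,\phi_k)$ and $\psi=\phi'$. Let $r\le k$ be the largest integer such that $\psi(b),\dots,\psi^{(r-1)}(b)$ are linearly independent for some $b\in B$, and fix such a $b$. If $r=0$, then $\phi$ is constant and $\varrho=0$ by (1). Otherwise, near $b$ the derivative $\psi^{(r)}$ is a linear combination of $\psi,\dots,\psi^{(r-1)}$ with continuous coefficients. By uniqueness for linear differential equations, a linear functional that annihilates $\psi(b),\dots,\psi^{(r-1)}(b)$ annihilates $\psi(t)$ for all $t$ near $b$. Thus, near $b$,
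$$\phi(t)=\phi(b)+\sum_{j=0}^{r-1}\chi_j(t)\psi^{(j)}(b)$$
with smooth functions $\chi_j$. Taylor's formula gives $\chi_j'(b+t)=t^j/j!+O(|t|^r)$.

Near $b\mathbf e$, the value $\varrho(\mathbf x)$ is therefore determined by the $r$ sums $\sum_i\chi_j(x_i)$. Take their gradients at $b\mathbf e+a\mathbf y$ and multiply the $j$-th by $j!\,a^{-j}$. As $a\downarrow0$, these vectors tend to the linearly independent vectors $((y_i)^j)_{i\in I}$, $0\le j<r$. For small $a>0$, the common level set of the sums through $b\mathbf e+a\mathbf y$ is thus locally a smooth manifold, and $\varrho$ is constant on it. So $\nabla\varrho(b\mathbf e+a\mathbf y)$ lies in the span of the $r$ gradients. By (1) this vector equals $\nabla\varrho(\mathbf y)$. Letting $a\downarrow0$ proves the claim.

We now use two facts about the generalized gradient of a Lipschitz function (Clarke 1983, Theorems 2.5.1 and 2.3.7). First, $\partial\varrho(\mathbf y)$ is the convex hull of the limits of gradients along sequences that tend to $\mathbf y$ and avoid any prescribed null set. Second, $\varrho(\mathbf y^1)-\varrho(\mathbf y^0)$ is the scalar product of $\mathbf y^1-\mathbf y^0$ with an element of $\partial\varrho(\mathbf y)$, for some $\mathbf y$ in the segment.

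Take the null set to consist of the vectors with a repeated coordinate. Since $\mathbf y$ has $k$ distinct coordinates, Lagrange interpolation shows that convergence of the gradients implies convergence of the associated polynomials. Hence every element of $\partial\varrho(\mathbf y)$ has the form $(q(y_i)/m)_i$, which gives (7).

At points of differentiability, the three properties in (i) follow from monotonicity, translation invariance and transfers, respectively, and (ii) follows from (6). They pass to limits and convex combinations. For $y_i=y_j$ the ordering property is trivial. □

To use Theorem 2, we move the $k$ best served clients to Chebyshev points. This lowers the criterion by at most $Ck^3/m$. The polynomial $w$ is bounded at these points, which prevents it from varying quickly over the other clients.

**Theorem 3** *For $k\ge2$, every consistent $k$-sum measure satisfies $\varrho\le504\,H_k$.*

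*Proof* Write $M=M_\varrho$ and $\kappa=k^3/m$. By (1) and (4), it suffices to prove $\varrho(\mathbf x)\le504\kappa$ whenever
$$\sum_i\gamma(x_i)\le k^3. \tag{8}$$
We first show that if $4k\le m$, (8) holds, and at least $m/2$ coordinates of $\mathbf x$ are at least $-3$, then
$$M(\mathbf x)\le11|\mu(\mathbf x)|+36\kappa. \tag{9}$$

Put $d=k-1$. Let $J$ consist of $k$ clients with the smallest outcomes. Assign to them, in any order, the $k$ values
$$-3-2d^2\big(1-\cos(l\pi/d)\big),\qquad l=0,\dots,d,$$
and call the assigned values $a_j$, $j\in J$. They lie in $[-4k^2,-3]$. For $0\le\tau\le1$, let $\mathbf y^\tau$ have coordinates $a_j$ on $J$ and $\tau x_i$ elsewhere. By (2) and (8),
$$\sum_{j\in J}|x_j|\le k+k^3\le\tfrac54k^3,\qquad L:=\sum_{j\in J}|x_j-a_j|\le\tfrac{21}4k^3. \tag{10}$$

Form $\mathbf x'$ from $\mathbf x$ by replacing $x_j$ with $\min\{x_j,a_j\}$ on $J$ and adding $L/(m-k)$ to every other coordinate. For each $l$, the total outcome of the $l$ clients that were worst served in $\mathbf x$ does not decrease. Hence $\mathbf x\preceq_e\mathbf x'\le\mathbf y^1+\frac{L}{m-k}\mathbf e$. Also $\mathbf y^0\le\mathbf 0$, so $M(\mathbf y^0)\le0$. Theorem 2 now gives $\tau\in[0,1]$ and a polynomial $w$ of degree at most $d$, satisfying (i) at $\mathbf y^\tau$, such that
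$$M(\mathbf x)\le7\kappa+M(\mathbf y^1)-M(\mathbf y^0)=7\kappa+\frac1m\sum_{i\notin J}x_iw(\tau x_i). \tag{11}$$

At least $m/2$ coordinates of $\mathbf y^\tau$ are at least $-3$. Thus (i) implies $0\le w(a_j)\le2$ for $j\in J$. Define $p$ by $w(t)-1=p\big(1+(t+3)/(2d^2)\big)$. Then $|p(\cos(l\pi/d))|\le1$ for $l=0,\dots,d$. On $[1,\infty)$, the derivative of the $l$-th Lagrange basis polynomial for these nodes has sign $(-1)^l$. Consequently $|p'|\le T_d'$ there, where $T_d$ is the Chebyshev polynomial of degree $d$. Moreover,
$$T_d'(\cosh\eta)=\frac{d\sinh d\eta}{\sinh\eta}\le d^2e^{d\eta},\qquad\cosh\eta\ge1+\eta^2/2\qquad(\eta>0).$$
It follows that
$$|w'(t)|\le\tfrac12e^{\sqrt{t+3}}\le3e^{\sqrt{t_+}}\qquad\text{for }t\ge-3. \tag{12}$$
Since $0\le w(-3)\le2$, we get $|w(0)|\le11$.

For $i\notin J$ we have
$$x_i\big(w(\tau x_i)-w(0)\big)\le15\gamma(x_i).$$
Indeed, (12) bounds the left side by $3\gamma(x_i)$ if $x_i\ge0$, and by $3x_i^2\le12\gamma(x_i)$ if $-3\le x_i\le0$. If $x_i<-3$, then $w(\tau x_i)\ge0$ bounds it by $11|x_i|\le15\gamma(x_i)$. Using (8) and (10), we obtain
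$$\sum_{i\notin J}x_iw(\tau x_i)\le15k^3+11\Big|\sum_{i\notin J}x_i\Big|\le29k^3+11m|\mu(\mathbf x)|.$$
Together with (11), this proves (9).

Now let $\mathbf x$ be any vector satisfying (8), and write $\mu=\mu(\mathbf x)$. Suppose that $\kappa<1$, so that $4k\le k^3<m$. Jensen's inequality gives $\gamma(\mu)\le\kappa<1$. Hence $|\mu|\le2$ and
$$\gamma(-\mu)\le e^{\sqrt2}\mu^2\le13\omega(\mu)\le13\kappa.$$
By convexity, $\sum_i\gamma((x_i-\mu)/2)\le7k^3$, so the vector $(\mathbf x-\mu\mathbf e)/14$ satisfies (8). Its mean is zero, and fewer than $m/2$ of its coordinates are below $-3$, because $\gamma(-3)>2$. Thus (9) gives $\varrho(\mathbf x)\le14\cdot36\kappa=504\kappa$.

Suppose that $\kappa\ge1$. By (2), $\frac1m\sum_i|x_i|\le2\kappa$. If $4k\le m$, apply (9) to the vector $\mathbf x_+$ of positive parts to get $\varrho(\mathbf x)\le M(\mathbf x_+)-\mu\le60\kappa$. If $4k>m$, then $\max_ix_i\le k^{3/2}\le4\kappa$, so $\varrho(\mathbf x)\le\Delta(\mathbf x)\le6\kappa$. □

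Under (6), clients can be moved cheaply in both directions. The Chebyshev points may then be placed on both sides of the mean, which gives a stronger bound.

**Theorem 4** *For $k\ge2$, every $k$-sum measure with property (6) satisfies $\varrho\le55\,H_k^\circ$.*

*Proof* We must show that $m\varrho(\mathbf x)\le55k^2$ whenever $\sum_i\omega(x_i)\le k^2$. After subtracting the mean, (3) and Jensen's inequality allow us to assume instead that $\mu(\mathbf x)=0$ and $\sum_i\omega(x_i)\le4k^2$. If $m\le4k$, then (6) and (2) give $m\varrho(\mathbf x)\le m+4k^2\le6k^2$.

Otherwise, choose any set $J$ of $4k+1$ clients and assign to them as $a_j$ the values $k\cos(l\pi/(4k))$, $l=0,\dots,4k$. Define $\mathbf y^\tau$ as before. We have $\sum_{j\in J}|a_j|\le5k^2$ and $\sum_{j\in J}|x_j|\le7k^2$. By (6), $m\varrho(\mathbf x)\le m\varrho(\mathbf y^1)+12k^2$ and $m\varrho(\mathbf y^0)\le5k^2$. Theorem 2 therefore gives
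$$m\varrho(\mathbf x)\le17k^2+\sum_{i\notin J}x_iq(\tau x_i),$$
where $q$ has degree less than $k$ and $|q|\le1$ at all coordinates of $\mathbf y^\tau$.

The trigonometric polynomial $Q(\eta)=q(k\cos\eta)$ satisfies Bernstein's inequality $\|Q'\|_\infty\le k\|Q\|_\infty$. Every $\eta\in[0,\pi]$ is within $\pi/(8k)$ of a point where $|Q|\le1$. Hence $\|Q\|_\infty\le1+\frac\pi8\|Q\|_\infty$, and so $\|Q\|_\infty\le2$. In particular, $|q(0)|\le2$ and $|q'(t)|\le2k/\sqrt{k^2-1}\le3$ for $|t|\le1$. Thus, for $i\notin J$,
$$|x_i|\,|q(\tau x_i)-q(0)|\le3\min\{x_i^2,|x_i|\}\le6\omega(x_i).$$
Finally, $|q(0)\sum_{i\notin J}x_i|=|q(0)\sum_{j\in J}x_j|\le14k^2$. Altogether, $m\varrho(\mathbf x)\le(17+24+14)k^2=55k^2$. □

## 4 Consistency results

We now show that both bounds are attained. We start from a separable convex function whose level sets have the required shape. We then replace it by a function of $k$ moments, with an error small enough to preserve convexity.

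Let $n\ge2$ be even, and let $P$ be the average of the Chebyshev polynomials $T_1,T_3,\dots,T_{n-1}$. Then $P(\cos\eta)=\sin(n\eta)/(n\sin\eta)$. The indices $1,3,\dots,n-1$ have mean $n/2$ and mean square $(n^2-1)/3$. For $t<n^2$, put
$$h(t)=\xi^3P(\xi)^4,\qquad\text{where }\xi=\frac1{1-t/n^2}.$$
We need three estimates.

- For $t\le0$ we have $0<\xi\le1$, so $0\le h(t)\le1$. The substitution $v=1-\xi^2$ gives
$$\int_{-\infty}^0h(t)\,dt=n^2\int_0^1\xi P(\xi)^4\,d\xi\le\frac{n^2}2\int_0^1\min\{1,n^{-4}v^{-2}\}\,dv\le1.$$
- For $-1\le t\le0$ we have $\xi\ge1-n^{-2}\ge1/2$. Since $|T_l'|\le l^2$ on $[-1,1]$, we get $P(\xi)\ge2/3$ and $h(t)\ge2/81$.
- For $0\le t<n^2$ we have $\xi\ge1+t/n^2\ge\cosh(\sqrt t/n)$. Jensen's inequality gives $P(\xi)\ge\cosh(\sqrt t/2)$, so $h(t)\ge e^{2\sqrt t}/16$.

The two constructions are carried out together. Define $f$, $R$ and a convex function $g$ with $g(0)=g'(0)=0$ by
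$$\begin{array}{llll}
\text{Case 1:}& f=\gamma,& R=n^2,& g''(t)=h(t)\quad(t<n^2);\\
\text{Case 2:}& f=\omega,& R=n,& g''(t)=\tfrac12h(-t^2)\quad(t\in\mathbb R).
\end{array}$$
In Case 1, put $g(t)=+\infty$ for $t\ge n^2$. In both cases
$$g(t)\le|t|\quad\text{for }t\le0,\qquad g(t)\ge f(t)/162\quad\text{for all }t. \tag{13}$$
Indeed, the first estimate gives $\int_{-\infty}^0g''\le1$; in Case 2 it bounds this integral by $\frac12(1+\frac12)$. The second estimate gives $g(t)\ge\min\{t^2,|t|\}/162$ for $t\le0$, and by symmetry for all $t$ in Case 2. For $0\le t<n^2$ in Case 1, the third estimate gives
$$g(t)\ge\int_{t/4}^t(t-s)h(s)\,ds\ge\frac9{512}t^2e^{\sqrt t}.$$

Put
$$A=nR,\qquad G(\mathbf x)=\sum_ig(x_i),\qquad U=\{\mathbf x\in\mathbb R^m:G(\mathbf x)<3A\}.$$
The set $U$ is open, convex and permutation invariant. By (13) and (2), every $\mathbf x\in U$ satisfies
$$\sum_if(x_i)\le486A,\qquad |x_i|\le500A,\qquad\|\mathbf x\|_2^2\le CA^2. \tag{14}$$
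In Case 1 we also have $x_i\le23n^{3/2}$, which is at most $R/16$ for large $n$.

**Theorem 5** *There are absolute constants $n_0$ and $C_0$ with the following property. Let $n\ge n_0$ be even and $k\ge C_0n$. Then, in either case and for every $m$, there is a smooth strictly convex function $\Psi$ on $U$ that depends only on the first $k$ moments of its argument and satisfies $|\Psi-G|\le1$. In Case 2, $\Psi$ can be chosen even.*

*Proof* Let $\widetilde U\subset\mathbb C^m$ consist of the vectors at Euclidean distance less than 2 from $U$. For $\mathbf x\in\widetilde U$, put $u_i=x_i/R$. By (3) and (14),
$$\sum_i\omega(u_i)\le\frac{972A+8}{R}\le Cn. \tag{15}$$
Let $\Sigma=[-500n,0]$ in Case 1 and $\Sigma=[-500n,500n]$ in Case 2. For large $n$, each $u_i$ is within distance $1/8$ of $\Sigma$.

We first express $G$ as a contour integral. Let $Z\subset\mathbb C$ be the union of the disc $|a|\le1/2$ and the sector $|a|\le1000n$, $|\arg(-a)|\le\pi/4$. In Case 2, include the opposite sector too. The set $Z$ is star-shaped about 0, and its positively oriented boundary $\Gamma$ has length at most $Cn$.

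If $a\in\Gamma$ and $0\ne v\in\Sigma$, then either $|a|=1000n$ or the angle between $a$ and $v$ is at least $\pi/4$. Hence $|a-v|\ge|a|/2$ for all $v\in\Sigma$. Since $|a|\ge1/2$ on $\Gamma$, the points $u_i$ lie inside $\Gamma$ and
$$|1-u_i/a|\ge1/4\qquad\text{for }a\in\Gamma. \tag{16}$$

In the formula for $g''(Ra)$, the variable $\xi$ equals $1/(1-a)$ in Case 1 and $1/(1+a^2)$ in Case 2. On $Z$ we have $\operatorname{Re}a\le1/2$ and $\operatorname{Re}a^2\ge-1/4$, respectively. Thus $|\xi|\le2$, and the Chebyshev recurrence gives $|P(\xi)|\le5^n$. Integrating twice along rays, we see that $g(Ra)$ extends holomorphically to a neighborhood of $Z$, with $|g(Ra)|\le e^{Cn}$ on $Z$. This also extends $G$ holomorphically to $\widetilde U$.

Introduce the entire function
$$E(z)=\prod_i(1-zu_i)e^{zu_i},\qquad\text{for which}\qquad\frac{E'(1/a)}{E(1/a)}=-\sum_i\frac{u_i^2}{a-u_i}.$$
The function $g(Ra)/a^2$ is holomorphic near $Z$, so Cauchy's formula yields
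$$G(\mathbf x)=-\frac1{2\pi\mathrm i}\oint_\Gamma\frac{g(Ra)}{a^2}\,\frac{E'(1/a)}{E(1/a)}\,da. \tag{17}$$

Let $E_k$ be the Taylor polynomial of $E$ of degree $k$ at 0. Near 0,
$$E(z)=\exp\Big(-\sum_{j\ge2}\frac{z^j}j\sum_iu_i^j\Big),$$
so the coefficients of $E_k$ are polynomials in the first $k$ moments of $\mathbf x$. We estimate the effect of replacing $E$ by $E_k$ in (17).

For complex $b$ we have $|(1-b)e^b|\le e^{C\omega(b)}$. If $|1-b|\ge1/4$, we also have $|(1-b)e^b|\ge e^{-C\omega(b)}$. For $|b|\le1/2$, both bounds follow from $|\log(1-b)+b|\le|b|^2$. For $|b|\ge1/2$, they follow from $\omega(b)\ge|b|/3$, since the modulus is at most $e^{2|b|}$ and, in the second case, at least $e^{-|b|}/4$.

By (3), (15) and (16), there is therefore an absolute constant $C_1$ such that
$$|E(z)|\le e^{C_1n}\quad(|z|\le6),\qquad |E(1/a)|\ge e^{-C_1n}\quad(a\in\Gamma).$$
Cauchy's estimates give $|E-E_k|\le e^{C_1n}2^{-k}$ for $|z|\le3$. They also give $|E'-E_k'|\le e^{C_1n}2^{-k}$ and $|E'|\le e^{C_1n}$ for $|z|\le2$. If $C_0$ is large enough, then at every point $1/a$ with $a\in\Gamma$,
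$$|E_k|\ge\tfrac12e^{-C_1n},\qquad\Big|\frac{E_k'}{E_k}-\frac{E'}E\Big|\le4e^{4C_1n}2^{-k}.$$
Define $\widetilde G$ by (17) with $E_k$ in place of $E$. This function is holomorphic on $\widetilde U$ and depends only on the first $k$ moments. After increasing $C_0$ if necessary,
$$|\widetilde G-G|\le e^{Cn}2^{-k}\le e^{-n}\qquad\text{on }\widetilde U.$$

Take $\mathbf x\in U$ and a real unit vector $\mathbf v$. Apply Cauchy's estimate to $\zeta\mapsto(\widetilde G-G)(\mathbf x+\zeta\mathbf v)$ on the unit disc. It bounds the modulus of the second derivative of $\widetilde G-G$ in direction $\mathbf v$ by $2e^{-n}$. Since $G$ is convex, the function
$$\Psi(\mathbf x)=\operatorname{Re}\widetilde G(\mathbf x)+2e^{-n}\|\mathbf x\|_2^2$$
has second derivative at least $2e^{-n}$ in every unit direction on $U$. It depends only on the first $k$ moments. By (14), $|\Psi-G|\le e^{-n}(1+Cn^6)\le1$ for large $n$. In Case 2, $G$ is even and $U=-U$, so we may replace $\Psi$ by its even part. □

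The gauge of a level set of $\Psi$ provides the required inequality measure.

**Theorem 6** *There is an absolute constant $c>0$ such that for all $m,k\ge2$ there exist convex, strongly consistent $k$-moment measures $\varrho_k$ and $\varrho_k^\circ$, the second of them two-sided, with*
$$\varrho_k(\mathbf y)\ge cH_k(\mathbf y),\qquad\varrho_k^\circ(\mathbf y)\ge cH_k^\circ(\mathbf y)\qquad\text{for all }\mathbf y\in\mathbb R^m.$$

*Proof* We may assume that $C_0\ge23$ and that $n_0$ is even and large.

If $k<C_0n_0$, take $\sigma/\sqrt m$ for both measures. For unequal $\mathbf y$,
$$m\sigma^2<\sum_i\big(\max_jy_j-y_i\big)^2\le(m\Delta)^2.$$
Together with strict convexity of the Euclidean ball, this verifies the assumptions of Theorem 1. The choice $t=\mu$, $s=\sqrt m\,\sigma$ is feasible in (4) and (5), since both sums are then at most $e<4$. So $H_k$ and $H_k^\circ$ are at most $k^3\sigma/\sqrt m$, which suffices for bounded $k$.

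Otherwise, let $n$ be the largest even integer with $C_0n\le k$. Then $n\ge n_0$ and $n\ge k/(2C_0)$. In either case, take $\Psi$ from Theorem 5 and put
$$K=\{\mathbf x\in U:\Psi(\mathbf x)\le2A\}.$$
This set is contained in $\{G\le2A+1\}$. The latter is a compact subset of $U$, by (14) and, in Case 1, the bound $x_i\le R/16$. Hence $K$ is compact and convex. It contains $\{G\le A\}$, and in particular the origin, in its interior.

Let $N(\mathbf x)=\inf\{s>0:\mathbf x/s\in K\}$. This function is convex, positively homogeneous, permutation invariant and positive away from the origin. Since $\Psi$ is convex and $\Psi(\mathbf 0)<2A$, for $\mathbf x\in K$ we have
$$N(\mathbf x)<1\iff\Psi(\mathbf x)<2A. \tag{18}$$

The function $N$ depends only on the first $k$ moments, on all of $\mathbb R^m$. Indeed, suppose that $\mathbf x$ and $\mathbf x'$ share these moments and $N(\mathbf x)<N(\mathbf x')=s$. Then $\mathbf x/s$ and $\mathbf x'/s$ belong to $K$ and share their first $k$ moments. So $\Psi$ takes the same value at both, contrary to (18).

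Define
$$\varrho(\mathbf y)=\frac Am\min_{t\in\mathbb R}N(\mathbf y-t\mathbf e). \tag{19}$$
The minimum is attained because $K$ is bounded. Thus $\varrho$ is a convex inequality measure, positive at unequal vectors, and two-sided in Case 2. The first $k$ moments of $\mathbf y$ determine those of every $\mathbf y-t\mathbf e$, so $\varrho$ is a $k$-moment measure.

We check the remaining assumptions of Theorem 1. Scale an unequal vector $\mathbf y$ so that $m\Delta(\mathbf y)=A$, and take $t=\max_iy_i$. By (13),
$$G(\mathbf y-t\mathbf e)\le\sum_i(t-y_i)=A.$$
Therefore $N(\mathbf y-t\mathbf e)<1$ and $\varrho(\mathbf y)<\Delta(\mathbf y)$.

Next, let $\mathbf y'\ne\mathbf y''$ be rearrangements of each other. They have a common minimizer $t$ in (19) and a common minimum value $s>0$ of $N$. The vectors $(\mathbf y'-t\mathbf e)/s$ and $(\mathbf y''-t\mathbf e)/s$ are distinct points of $K$. By strict convexity of $\Psi$ and (18), $N<1$ at each of their proper convex combinations. This gives the strict inequality required in Theorem 1, so $\varrho$ is strongly consistent.

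Finally, let $\mathbf y$ be unequal, let $t$ attain the minimum in (19), and put $s=N(\mathbf y-t\mathbf e)$. By (14),
$$\sum_if\big((y_i-t)/s\big)\le486A.$$
As $k\ge23n$, the right side is at most $k^3$ in Case 1 and at most $k^2$ in Case 2. Hence $H_k(\mathbf y)\le(k/n)^3\varrho(\mathbf y)$ in Case 1, and $H_k^\circ(\mathbf y)\le(k/n)^2\varrho(\mathbf y)$ in Case 2. Since $k/n\le2C_0$, and $H_k$ and $H_k^\circ$ vanish at multiples of $\mathbf e$, the two cases give $\varrho_k$ and $\varrho_k^\circ$. □

Theorems 3, 4 and 6 show that nothing beyond a constant factor is gained by choosing other smooth statistics or by giving up convexity.

**Corollary 1** *Let $m,k\ge2$. Every consistent $k$-sum measure satisfies $\varrho\le C\varrho_k$ at all outcome vectors. If it is two-sided, it also satisfies $\varrho\le C\varrho_k^\circ$.*

These results can be read as limits on trade-off coefficients. For a benchmark measure $\varrho_0$, let $\alpha_k(\varrho_0)$ be the supremum of the numbers $\alpha$ such that some consistent $k$-sum measure satisfies $\varrho\ge\alpha\varrho_0$ everywhere. Define $\alpha_k^\circ(\varrho_0)$ in the same way, allowing only two-sided measures $\varrho$.

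**Corollary 2** *For all $m,k\ge2$, the coefficients have the orders shown in Table 1, with absolute implied constants. Each order is attained by a convex, strongly consistent $k$-moment measure.*

**Table 1** Best consistent trade-offs obtainable from $k$ sums

| Coefficient | Benchmark | Order | Least order of $k$ that keeps it bounded away from 0 |
|---|---|---|---|
| $\alpha_k$ | $\bar\delta,\ D,\ \bar\sigma$ | $\min\{1,\sqrt{k^3/m}\}$ | $m^{1/3}$ |
| $\alpha_k$ | $\Delta$ | $\min\{1,k^3/(m\ln^2k)\}$ | $(m\ln^2m)^{1/3}$ |
| $\alpha_k^\circ$ | $\bar\delta,\ D$ | $\min\{1,k/\sqrt m\}$ | $m^{1/2}$ |

*Proof* By Theorems 3, 4 and 6, it suffices to compare $H_k$ and $H_k^\circ$ with the benchmarks. Let $\kappa=k^3/m$. If $\mathbf x$ satisfies (8), then (2) and the Cauchy–Schwarz inequality give
$$\frac1m\sum_i|x_i|\le\sqrt\kappa+\kappa. \tag{20}$$
Also $\frac1m\sum_i(x_i)_+^2\le\kappa$, so $\bar\sigma(\mathbf x)\le2\sqrt\kappa+\kappa$. Hence $H_k\ge\frac13\min\{1,\sqrt\kappa\}\,\bar\sigma$. This proves the lower bounds in the first row.

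For the upper bounds, let $\mathbf y^*$ have $\lfloor m/2\rfloor$ coordinates equal to 1 and the others equal to 0. Then $\bar\delta(\mathbf y^*)\ge2/9$. If $\kappa\le1$, the choice $t=0$, $s=\sqrt{2/\kappa}$ in (4) gives $H_k(\mathbf y^*)\le\sqrt{2\kappa}$. If $\kappa>1$, use $\varrho(\mathbf y^*)\le\Delta(\mathbf y^*)\le1$.

For the second row, let $b>0$ solve $\gamma(b)=k^3$. Then $b>1$ and $2\ln b+\sqrt b=3\ln k$, so $\ln^2k\le b\le9\ln^2k$. Under (8), inequality (20) gives $\Delta(\mathbf x)\le b+\sqrt\kappa+\kappa\le2(b+\kappa)$. Therefore $H_k\ge\kappa\Delta/(2b+2\kappa)$. Conversely, $H_k(\mathbf e_1)\le\kappa/b$ and $\Delta(\mathbf e_1)\ge1/2$, while $\alpha_k(\Delta)\le1$ always holds.

For the third row, put $\kappa=k^2/m$ instead. The condition $\sum_i\omega(x_i)\le k^2$ implies (20), and hence $\bar\delta(\mathbf x)\le\sqrt\kappa+\kappa$. Thus $H_k^\circ\ge\frac12\min\{1,\sqrt\kappa\}\,\bar\delta$. As before, $H_k^\circ(\mathbf y^*)\le\sqrt{2\kappa}$ for $\kappa\le1$, and $\varrho(\mathbf y^*)\le1$ otherwise.

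The last column follows directly from these orders. □

In Example 1, the outcome vector of P1 is $2\mathbf y^*$. The largest increase in mean distance that a consistent $k$-sum criterion can accept in exchange for perfect equality there is thus $\varepsilon\asymp\min\{1,\sqrt{k^3/m}\}$.

One may also want a convex measure that stays close to the mean absolute difference from both sides. This requires more sums than dominating it, even if consistency is not imposed.

**Corollary 3** *Let $m,k\ge2$. The infimum of the factors $\Lambda$ for which some convex $k$-sum measure satisfies $D/\Lambda\le\varrho\le D$ has order $\max\{1,\sqrt m/k\}$. This order is attained by a strongly consistent $k$-moment measure.*

*Proof* Clearly $\Lambda\ge1$. A convex measure $\varrho\le D$ satisfies (6). For $k^2\le m$, Theorem 4 at $\mathbf y^*$ therefore gives $\Lambda\ge c\sqrt m/k$.

Conversely, $\varrho_k^\circ$ satisfies (6), so $\varrho_k^\circ\le2\bar\delta\le2D$. By the proof of Corollary 2, the measure $\varrho_k^\circ/2$ lies between $c\min\{1,k/\sqrt m\}D$ and $D$. It is strongly consistent, because its underachievement function is the average of $\mu$ and $M_{\varrho_k^\circ}$. □

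## 5 Concluding remarks

The small admissible coefficient of the standard deviation reflects the small number of sums from which it is computed. Among translation invariant, positively homogeneous measures based on $k$ smooth sums, the weight given to equity can be raised by a factor of order $k^{3/2}$, and no more, until it reaches a constant at $k\asymp m^{1/3}$. Treating upward and downward deviations alike reduces the gain to order $k$. One consequence is that a convex consistent measure can match the maximum upper semideviation within an absolute constant factor using order $(m\ln^2m)^{1/3}$ moments, whereas matching the mean absolute difference requires order $\sqrt m$.

Positive homogeneity is essential for these limits. The Kolm–Pollak criterion, applied to facility location by Horton et al. (2024), agrees with equitable dominance and uses a single sum of exponentials, but it contains a fixed scale parameter. Our upper bounds also use smoothness of the statistics on some interval, and they concern measures defined on all $m$ disaggregated outcomes. We have not treated merely continuous statistics, or consistency restricted to one fixed vector of demand weights.

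The constants in our construction are large. It establishes the attainable orders, but it is not yet a practical formula. Finding simple measures with these orders and moderate constants remains open.

## References

Anari, N., Oveis Gharan, S., Saberi, A., & Srivastava, N. (2018). Approximating the largest root and applications to interlacing families. In *Proceedings of the 29th ACM-SIAM Symposium on Discrete Algorithms*. arXiv:1704.03892.

Borch, K. (1969). A note on uncertainty and indifference curves. *Review of Economic Studies*, *36*, 1–4.

Bosmans, K., & Cowell, F. A. (2010). The class of absolute decomposable inequality measures. *Economics Letters*, *109*, 154–156.

Brockett, P. L., & Kahane, Y. (1992). Risk, return, skewness and preference. *Management Science*, *38*, 851–866.

Clarke, F. H. (1983). *Optimization and nonsmooth analysis*. New York: Wiley.

Gårding, L. (1959). An inequality for hyperbolic polynomials. *Journal of Mathematics and Mechanics*, *8*, 957–965.

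Horton, D., Logan, T., Murrell, J., Skipper, D., & Speakman, E. (2024). A scalable optimization approach for equitable facility location: methodology and transportation applications. arXiv:2401.15452.

Maimon, O. (1986). The variance equity measure in locational decision theory. *Annals of Operations Research*, *6*, 147–160.

Nisan, N., & Szegedy, M. (1994). On the degree of Boolean functions as real polynomials. *Computational Complexity*, *4*, 301–313.

Ogryczak, W. (2009). Inequality measures and equitable locations. *Annals of Operations Research*, *167*, 61–86. doi:10.1007/s10479-007-0234-9.

Renegar, J. (2006). Hyperbolic programs, and their derivative relaxations. *Foundations of Computational Mathematics*, *6*, 59–79.

Rockafellar, R. T., Uryasev, S., & Zabarankin, M. (2006). Generalized deviations in risk analysis. *Finance and Stochastics*, *10*, 51–74.

Shorrocks, A. F. (1984). Inequality decomposition by population subgroups. *Econometrica*, *52*, 1369–1385.

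Spielman, D. A., & Woo, J. (2009). A note on preconditioning by low-stretch spanning trees. arXiv:0903.2816.

Wagstaff, E., Fuchs, F. B., Engelcke, M., Posner, I., & Osborne, M. A. (2019). On the limitations of representing functions on sets. In *Proceedings of the 36th International Conference on Machine Learning*.
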